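# Learned Mixtures and Separation Capability:

Claude

*Autonomous unpublished manuscript*

## Two Gaussian Densities, with Added Noise, Extract All Non-Gaussian Sources with Finite Moments

**Abstract.** We ask whether a learned mixture of fixed size can supply the 'loose matching' that ICA needs, whatever the shape of the sources. All results concern exact expectations. On whitened data, gradient descent with two learned Gaussian densities finds, one at a time, the exact separating vector of every non-Gaussian source. It suffices that all moments are finite, that white Gaussian noise is added, and that each run uses small steps from a generic point near an appended noise channel. For many sources of one symmetric non-Gaussian law with finite moments and a polynomially decaying characteristic function, no noise is needed: a random start finds a source with probability tending to one. Two further theorems hold for every mixture size. With logistic densities, some sources have no stable separating equilibrium. With Gaussian densities, some sources have no separating global optimum, although the descent separates them.

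## 1 Introduction

Xu, Cheung, Ruan and Amari [1] argued that the model density in ICA need only match the source loosely, and proposed to obtain the match by learning a small mixture of densities (see also [2]). Their convergence theorem treats two sources, with one linear and one cubic channel. For the learned mixture itself their evidence was experimental.

We keep their arrangement of a single nonlinear channel, replace the cubic by a learned mixture, and allow any number of sources. Under the assumptions of Section 2, and from the starting points of Theorem 1, two Gaussian densities suffice, however badly they approximate the source. No condition on kurtosis or on the number of modes is needed. Theorem 2 shows that no fixed number of the logistic densities used in [1] can take their place. Theorem 3 shows that the success cannot be explained by the global optimum of the cost, which may be wrong.

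## 2 Problem and the learned-mixture ICA scheme

Let $s_1,\dots,s_n$ be independent sources of mean 0 and variance 1, and let $\mathbf x=\mathbf{As}$. The scheme of [1] minimizes

$$J=-\log|\det \mathbf W|-\sum_i E\log g_i(y_i),\qquad \mathbf y=\mathbf{Wx}.\tag{1}$$

We whiten the data, so $\mathbf A$ is orthogonal. Write $\gamma$ for the standard normal density and $Z$ for an independent standard normal variable. Let all channels but one be linear, that is, have $g_i=\gamma$. The remaining channel has output $y=\mathbf w^T\mathbf x=\mathbf v^T\mathbf s$, with $|\mathbf w|=|\mathbf v|=1$, and model density

$$g=\sum_{k=1}^p\alpha_kN(\mu_k,\sigma_k^2),\qquad \alpha_k>0,\quad \sum_k\alpha_k=1 .$$

Put

$$\varphi=-g'/g,\qquad u=\log(g/\gamma),\qquad f(y)=u'(y)=y-\varphi(y),\qquad \|h\|^2=Eh(y)^2 .$$

Minimizing (1) over the linear rows leaves a constant minus the *gain* $G=Eu(y)$.

Let $q_k$ be the $k$th summand of $g$ divided by $g$. The fit is *stationary* if the derivatives of $G$ in the mixture parameters vanish:

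$$Eq_k(y)=\alpha_k,\quad E[q_k(y)(y-\mu_k)]=0,\quad E[q_k(y)(y-\mu_k)^2]=\alpha_k\sigma_k^2.\tag{2}$$

We do not require the best fit. Let $G_0(y)$ be the supremum of the gains of the *probes* $(1-\alpha)\gamma+\alpha N(\mu,\frac12)$, over $0\le\alpha\le\frac12$ and $\mu\in\mathbb R$. Fix $\omega\in(0,1]$. A fit is *admissible* if it is stationary and $G\ge\omega G_0(y)$. At each step the algorithm takes any admissible fit and makes a gradient step:

$$\tilde{\mathbf w}=\mathbf w+\eta E[f(y)\mathbf x],\qquad \mathbf w^+=\tilde{\mathbf w}/|\tilde{\mathbf w}|.\tag{3}$$

The source laws come from a finite list $\mathcal L$, not all Gaussian, and have all moments finite. We assume one of the following.

**(H1)** $p=2$, and each characteristic function is $O(|t|^{-r})$ for some $r>0$.

**(H2)** $p\ge2$ is arbitrary, and each source contains an independent Gaussian summand of positive variance.

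(H1) covers the uniform and beta$(0.5,0.5)$ sources of [1]. (H2) can always be enforced, even for discrete sources, by adding white Gaussian noise of any positive level to $\mathbf x$ and rescaling. Since $\mathbf A$ is orthogonal, this adds independent noise to each source and leaves the separating vectors unchanged.

Let $m\ge3$ be the lowest order at which a law in $\mathcal L$ has a nonzero cumulant. It exists because the normal law is determined by its moments. Let $\beta_j$ be the $m$th cumulant of $s_j$. The algorithm does not use $m$.

## 3 Gaussian mixtures and separation capability

We compare four cases.

(i) *A fixed nonlinearity.* Local stability is governed by the indices $\kappa_i=\mathrm{Var}(y_i)E\varphi_i'(y_i)$, through the conditions $\kappa_i>0$ and $\kappa_i\kappa_j>1$ [3]. No fixed nonlinearity serves all sources [4]. Global results cover two channels with a cubic [1, 5], costs truncated at the kurtosis [6], and deflation with the kurtosis [7] or with contrasts that satisfy a sign condition for the given sources [8].

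(ii) *Strict matching.* Mutual information has the correct global minimum, but it can have mixing local minima [9].

(iii) *A learned mixture.* Gaussian mixtures are standard source models [10]. Pendse [11] fits them to one projection at a time, as we do, and Fiorentini and Sentana [12] study their consistency under misspecification. We know of no earlier theorem that such an algorithm finds the sources, whatever their shape, from a start that uses no knowledge of them. Guarantees of that breadth use other methods, such as Fourier tensors [13]. Entropy descent with added noise was used in [14] to find the non-Gaussian subspace.

(iv) **THEOREM 1** *Under the assumptions of Section 2 there is $\eta_0=\eta_0(\mathcal L,p,\omega)>0$ such that the following hold for $0<\eta\le\eta_0$ and every choice of admissible fits.*

*(a) Let $n$ be arbitrary and let some source be non-Gaussian. Append an independent standard normal channel to $\mathbf x$, and start (3) at $(\varepsilon\mathbf w_0,\sqrt{1-\varepsilon^2})$. For almost every unit vector $\mathbf w_0$ and all sufficiently small $\varepsilon>0$, the iterates converge to an exact separating vector of a non-Gaussian source. Hence deflation recovers all non-Gaussian sources.*

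*(b) Let the laws in $\mathcal L$ be symmetric, and let at least a fixed positive fraction of the sources have $\beta_j\ne0$. Start (3) uniformly on the sphere, with no appended channel. With probability tending to one as $n\to\infty$, the iterates converge to an exact separating vector. They are within $\Delta$ of it after $O((n^m+\log(1/\Delta))/\eta)$ steps.*

Symmetry in (b) can be arranged by using the difference of two independent observations.

In the rest of this section, $c$, $C$ and the constants in $O(\cdot)$ depend only on $\mathcal L,p,\omega$ unless stated otherwise. We include the normal law in $\mathcal L$.

### 3.1 Two properties of the fit

**Lemma 1** *A stationary fit satisfies $E[yf(y)]=0$ and $Ef'(y)=-\|f\|^2$. Thus $\kappa=1+\|f\|^2$.*

**Proof** We have

$$\varphi=\sum_kq_k\frac{y-\mu_k}{\sigma_k^2},\qquad \varphi^2-\varphi'=\frac{g''}{g}=\sum_kq_k\frac{(y-\mu_k)^2-\sigma_k^2}{\sigma_k^4}.$$

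By (2), $E[y\varphi]=1$ and $E\varphi'=E\varphi^2$. The first identity gives $E[yf]=0$, so $E\varphi^2=1+\|f\|^2$. □

The identity $E\varphi'=E\varphi^2$ holds by construction for the projected scores of Pham and Garat [15]. Here it is a by-product of fitting. It gives $\kappa>1$ whenever $f\neq0$.

Either hypothesis gives $\nu\in(0,\frac12)$ such that all source characteristic functions obey $|\chi_j(t)|\le(1+t^2)^{-\nu}$. For any set of coefficients with $|v_j|\le\delta$ and $\sum v_j^2=V$, concavity of the logarithm gives

$$\prod_j|\chi_j(v_jt)|\le(1+\delta^2t^2)^{-\nu V/\delta^2}.\tag{4}$$

With $\delta=V=1$, Esseen's concentration inequality gives $P(y\in I)\le C|I|^{2\nu}$ for all intervals $I$. If $V$ is bounded below and $\delta$ is small enough, (4) decays uniformly as fast as any prescribed power of $|t|$.

**Lemma 2** *(a) If $y$ is non-Gaussian, then $G_0(y)>0$.*

*(b) Let $y_i\to y$ in law, with $P(y_i\in I)\le C|I|^{2\nu}$, and let $g_i$ be mixtures of $p$ Gaussians. Pass to a subsequence on which all parameters have limits, possibly infinite. Say that a component survives if its limiting weight and variance are positive and its limiting mean and variance are finite. Let $g_\infty$ be the sum of the surviving limits. Then*

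$$\limsup E\log g_i(y_i)\le E\log g_\infty(y).$$

**Proof** (a) We use the directional derivative of a mixture likelihood, as in Lindsay [16]. The ratio

$$r_\mu(x)=N(\mu,\tfrac12)(x)/\gamma(x)=\sqrt2\,e^{-\mu^2+2\mu x-x^2/2}$$

is bounded in $x$, and its average over $\mu\sim N(0,\frac12)$ is 1. So if $Er_\mu(y)\le1$ for all $\mu$, equality holds for all $\mu$. Uniqueness of Laplace transforms then makes $y$ normal. Otherwise $Er_\mu(y)>1$ for some $\mu$, and that probe has positive gain for small $\alpha$.

(b) A component exceeds a level $t$ only on an interval of length at most $1/t$. Hence $P(g_i(y_i)>pt)\le Ct^{-2\nu}$, and $\log_+g_i(y_i)$ is uniformly integrable. For a component that does not survive, this interval shrinks to length zero, becomes empty, or escapes to infinity, for each $t>0$. Thus $g_i(y_i)\to g_\infty(y)$ in law, and Fatou's lemma applies. □

Applying (b) to a maximizing sequence shows that a best fit exists, after splitting components if fewer than $p$ survive. It is admissible, so (3) is always defined.

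### 3.2 The drift of the coefficients

Let $\mathcal N$ index the non-Gaussian sources. Put $\ell=2$ if all laws are symmetric and $\ell=1$ otherwise. Define

$$\delta=\max_{j\in\mathcal N}|v_j|,\qquad K=\sum_j\beta_jv_j^m,\qquad T=\sum_{j\in\mathcal N}|v_j|^{m+\ell},\qquad a=\frac{Ef^{(m-1)}(y)}{(m-1)!}.$$

Then $K$ is the $m$th cumulant of $y$, and each higher cumulant of fixed order is $O(T)$. Fix $M=16(m+2)$. Test functions $h$ are smooth, and they and their derivatives are polynomially bounded.

For a Gaussian source, integration by parts and Lemma 1 give exactly

$$E[f(y)s_j]=-\|f\|^2v_j.\tag{5}$$

The next lemma extends this to the other sources. It must hold uniformly over all stationary fits, including those with very light or very narrow components.

**Lemma 3** *Suppose that $\delta$ is small enough, or that (H2) holds. For every stationary fit:*

*(a) $|Eh^{(k)}(y)|\le C\|h\|$ for all test functions and $k\le M^2$.*

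*(b) $|u(x)|\le C(1+x^2)$ and $\int|f(x)|(1+|x|)^{-4}dx\le C$.*

*(c) For $j\in\mathcal N$ with $|v_j|\le\frac12$,*

$$E[f(y)s_j]=-\|f\|^2v_j+a\beta_jv_j^{m-1}+O\big(\|f\||v_j|^{m+\ell-1}+|v_j|^{M/2}\big).$$

**Proof** If $\delta$ is small, split the Gaussian terms of $y$ into small independent pieces, so that (4) applies. In both cases the characteristic functions of $y$, and of $y-v_js_j$ in (c), are $O((1+|t|)^{-2M^2})$. In particular, the density of $y$ is at most $C$.

(a) We find $M^2$ independent summands of $y$, each with Fisher information at most $C$. Under (H2), split the Gaussian summand. For small $\delta$, group the terms into $M^2$ blocks of variance at least $1/(2M^2)$.

Let such a block have density $\varrho$ and characteristic function $\chi$. Differentiate the product $\chi$ twice, and use $|\chi_j'(t)|\le|t|$, $|\chi_j''|\le1$ and (4). This gives $|\chi|+|\chi''|\le C(1+|t|)^{-4}$. The nonnegative function $F=(1+x^2)\varrho$ has Fourier transform $\chi-\chi''$, so $|F''|\le C$. Glaeser's inequality $F'^2\le2F\sup|F''|$ now gives $\varrho'^2/\varrho\le C(\varrho+(1+x^2)^{-1})$, which is integrable.

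Let $\rho_i$ be the score $-\varrho'/\varrho$ of the $i$th summand, evaluated at that summand. Integrating by parts once in each of $k$ summands gives

$$Eh^{(k)}(y)=E[h(y)\rho_1\cdots\rho_k].\tag{6}$$

Independence and Cauchy–Schwarz prove (a).

(b) By (2), $\sigma_k^2$ is the variance of a law with density at most $C/\alpha_k$. So $\sigma_k\ge c\alpha_k$, and each summand $g_{(k)}$ of $g$ is at most $C$. The heaviest has $\alpha_k\ge1/p$, and (2) gives it $\mu_k^2+\sigma_k^2\le p$. Thus $ce^{-Cx^2}\le g\le C$, which bounds $u$. Each $g_{(k)}$ is unimodal, so

$$\int_{-L}^L|\varphi|\le\sum_k\int\frac{|g_{(k)}'|}{\max(g_{(k)},ce^{-CL^2})}\le C(1+L^2).\tag{7}$$

Summing over dyadic $L$ completes (b).

(c) We use the classical cumulant expansion (see [17]). By (6) there is a function $R$ with $\int x^{16}|R|\le C$ such that

$$E[h(y)s_j]-\sum_{k=1}^{M-1}\frac{\mathrm{cum}_{k+1}(s_j)}{k!}v_j^kEh^{(k)}(y)=\int hR .$$

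Take $h=e^{itx}$. By Taylor's theorem the left side is $O(|v_jt|^M)$ times the characteristic function of $y-v_js_j$. Fourier inversion gives $|R|+|R'|\le C|v_j|^M$.

A bounded Lipschitz function satisfies $R(x)^2\le C\int_{x-1}^{x+1}|R|$. Hence $|R(x)|\le C(1+|x|)^{-8}$, and so

$$|R(x)|\le C(\sup|R|)^{1/2}(1+|x|)^{-4}.\tag{8}$$

Now take $h=f$. Part (b) bounds the remainder by $C|v_j|^{M/2}$. Lemma 1 evaluates the term $k=1$. The next nonzero term can only be $k=m-1$, and (a) bounds the rest, which have $k\ge m+\ell-1$. □

We next show that, while the output is nearly Gaussian, every admissible fit detects the cumulant $K$, whatever its order and sign.

**Lemma 4** *There is $\delta_*>0$ such that, if $\delta\le\delta_*$ and $0<T\le\delta_*|K|$, every admissible fit has $\|f\|+|a|\le C|K|$, $aK\ge cK^2$, and*

$$E[f(y)s_j]=-\|f\|^2v_j+av_j^{m-1}\big(\beta_j+O(|v_j|)\big),\qquad j\in\mathcal N.\tag{9}$$

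**Proof** Multiply (5) and Lemma 3(c) by $v_j$ and sum. Since $E[yf]=0$,

$$\|f\|^2=aK+O(T\|f\|+T^2).$$

As $|a|\le C\|f\|$, the upper bounds follow.

We claim that, for test functions with $|h|\le C(1+x^2)$,

$$Eh(y)-Eh(Z)=\frac K{m!}Eh^{(m)}(y)+O\big((T+K^2)\|h'\|+T^2\big).\tag{10}$$

Put $P(z)=\sum_{k=m}^{M-1}\mathrm{cum}_k(y)z^k/k!$ and $Q=\sum_{i=0}^{M-1}(-P)^i/i!$. Write

$$E[(Q(\partial)h)(y)]-Eh(Z)=\int hR .$$

The Fourier transform of $R$ is $Q(it)\chi_y(t)-e^{-t^2/2}$. For $|t|\le\delta^{-1/4}$ we have $P(it)=O(\delta^{1/4})$ and

$$\chi_y(t)=\exp\big(-t^2/2+P(it)+O(\delta^{M-2}|t|^M)\big).$$

So the transform is $O(\delta^{M/4}e^{-t^2/2})$ on that range. Beyond it, the transform is $O(|t|^{-M^2})$. Hence $\sup|R|\le C\delta^{M/4}$ and $|R'|\le C$. By (6), the bound (8) applies again, and $|\int hR|\le C\delta^{M/8}\le CT^2$.

The polynomial $Q-1+Kz^m/m!$ has no constant term, and its coefficients are $O(T+K^2)$. Lemma 3(a), applied to $h'$, now proves (10).

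Let $\mathrm{He}_m$ be the Hermite polynomial. The quantity

$$Er_\mu^{(m)}(Z)=E\,\mathrm{He}_m(\mu+Z/\sqrt2)=2^{-m/2}\mathrm{He}_m(\sqrt2\mu)$$

takes both signs. Fix one $\mu$ for each sign, and use the one that agrees with $K$. Applying (10) to $r_\mu$ and to $r_\mu^{(m)}$ gives $Er_\mu(y)-1\ge c|K|$ for small $\delta_*$. That probe has gain at least $c\alpha|K|-C\alpha^2$. Therefore $G_0(y)\ge cK^2$.

Jensen's inequality gives $Eu(Z)\le0$. By admissibility and (10) with $h=u$,

$$cK^2\le Eu(y)-Eu(Z)=aK/m+O(\delta_*K^2).$$

Thus $aK\ge cK^2$ for small $\delta_*$. Finally, $\|f\|\le C|a|$ and $|v_j|^{M/2}\le T|v_j|^m\le C|a||v_j|^m$, so Lemma 3(c) gives (9). □

Once one source stands out, Lemma 1 suppresses all the others.

**Lemma 5** *For each $\delta_1>0$ there are $\varepsilon_1,\lambda_-,\lambda_+>0$ with the following property. Suppose $\beta_1\ne0$, $|v_1|\ge\delta_1$, and $|v_j|\le\varepsilon_1$ for $j\in\mathcal N\setminus\{1\}$. Then every admissible fit has*

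$$E[f(y)s_j]=-\lambda_jv_j,\qquad \lambda_-\le\lambda_j\le\lambda_+\quad(j\ne1).$$

**Proof** Take any sequence of instances with $\varepsilon_1\to0$, allowing $n$ to vary. By (5), it suffices to find a subsequence on which $\|f\|$ is bounded above and away from zero, and

$$E[f(y)s_j]=-\|f\|^2v_j+O(v_j^2)\quad\text{uniformly in }j\in\mathcal N\setminus\{1\}.\tag{11}$$

We may assume that the law of $s_1$ is fixed and $v_1\to t\ne0$. By Lyapunov's central limit theorem, $y\to y_\infty=ts_1+\sqrt{1-t^2}Z$ in law, with each moment bounded. The limit is non-Gaussian and has no atoms. For each probe, $u$ is bounded and continuous. Lemma 2(a) therefore keeps the gains eventually above a positive constant.

Under (H1), apply Lemma 2(b). A single Gaussian of weight at most one has no positive gain, so both components survive and $g_\infty\ne\gamma$. The parameters converge, so $|f^{(k)}(x)|=O((1+|x|)^{k+1})$ uniformly for $k\le2$. Taylor's theorem and Lemma 1 give (11). Also $\|f\|^2\to Ef_\infty(y_\infty)^2$, which is positive because $f_\infty$ is analytic and not identically zero.

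Under (H2), Lemma 3 gives $\|f\|^2=|Ef'|\le C\|f\|$, and then (11). Suppose $\|f\|\to0$ along a subsequence. The densities of $y$ are uniformly positive on compact sets, so $u-u(0)\to0$ locally uniformly. Since $\int e^u\gamma=1$, we get $\limsup u(0)\le0$. Lemma 3(b) then gives $\limsup G\le0$, a contradiction. □

### 3.3 Convergence

Lemma 4 turns the first phase into a race between the coefficients, as in the familiar cumulant iterations. We must show that the losers are still small when Lemma 5 takes over.

**Lemma 6** *There are $\theta_0,\eta_0>0$ with the following property. Let $0<\theta\le\theta_0$ and $0<\eta\le\eta_0$. Let $\delta_0$, $K_0\ne0$ and $T_0$ be the initial values of $\delta$, $K$ and $T$, and put $d_j=\beta_j\,\mathrm{sgn}(K_0)\,\mathrm{sgn}(v_j)^m$. Suppose that initially*

$$d_1|v_1|^{m-2}\ge\theta\delta_0^{m-2},\qquad d_j|v_j|^{m-2}\le(1-\theta)d_1|v_1|^{m-2}\quad(j\ne1),\tag{12}$$

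$$\delta_0+T_0/|K_0|\le\theta^{m+5}.\tag{13}$$

*Then $\mathbf v$ converges to $\mathbf e_1$ or $-\mathbf e_1$. After at most $C\theta^{-2m}/(\eta K_0^2)$ steps, each step multiplies every other $|v_j|$ by at most $1-c\eta$.*

**Proof** Choose $\delta_1$ small relative to $\delta_*$ and to the nonzero $m$th cumulants in $\mathcal L$. Take the constants of Lemma 5, and then choose $\eta_0$ and $\theta_0$ small. Zero coefficients stay zero and can be ignored.

*First phase: $|v_1|\le\delta_1$.* Write $\mathbf v=\mathbf z/|\mathbf z|$, where $\mathbf z(0)=\mathbf v(0)$ and

$$\mathbf z^+=|\mathbf z|\,\frac{\mathbf v+\eta E[f(y)\mathbf s]}{1-\eta\|f\|^2}.$$

By (5), the Gaussian coordinates of $\mathbf z$ are constant. For $j\in\mathcal N$ put $\zeta_j=|z_j|^{2-m}$. As long as Lemma 4 applies and $K$ keeps its sign, the relative change of $z_j$ is $O(|v_j|)$, and (9) gives

$$\zeta_j^+=\zeta_j-\big(d_j+O(|v_j|)\big)\Delta\tau,\qquad \Delta\tau=\frac{(m-2)\eta|a|}{(1-\eta\|f\|^2)|\mathbf z|^{m-2}}.\tag{14}$$

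Let $\tau$ be the sum of the increments $\Delta\tau$. We show by induction that Lemma 4 applies throughout this phase, that $K$ keeps its sign, and that

$$\Lambda^{-1}\le\zeta_j/\zeta_j(0)\le\Lambda\quad(j\in\mathcal N\setminus\{1\}),\qquad\Lambda=C_1/\theta,\tag{15}$$

for a large constant $C_1$.

Assume this up to the current step. Then $1/(2\Lambda)\le|\mathbf z|\le2\Lambda$, and $|v_j|\le2\Lambda^2\delta_0\le\theta^4$ for $j\in\mathcal N\setminus\{1\}$.

By (14), $\zeta_1$ always decreases at rate at least $d_1/2$. While $\zeta_1\ge\theta^2\zeta_1(0)$, we have $|v_1|\le2\Lambda\theta^{-2}\delta_0\le\theta^4$, so the rate is $d_1(1+O(\theta^4))$. Since $\zeta_1$ stays positive, after the next step

$$\tau\le(1+\theta/2)\,\zeta_1(0)/d_1.$$

By (12), for $j\in\mathcal N\setminus\{1\}$ this gives $\tau\le2\zeta_j(0)/\theta$ and $d_j\tau\le(1-\theta/2)\zeta_j(0)$. Hence

$$\zeta_j=\zeta_j(0)-d_j\tau+O(\theta^4\tau)$$

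lies between $\theta\zeta_j(0)/4$ and $C\zeta_j(0)/\theta$, with $C$ independent of $C_1$. This proves (15) at the next step.

By (14), every term of $\mathrm{sgn}(K_0)K(\mathbf z)=\sum_jd_j|z_j|^m$ is nondecreasing. So $K$ keeps its sign, and

$$|K(\mathbf z)|\ge|K_0|+d_1\big(|z_1|^m-|z_1(0)|^m\big).$$

Treating the cases $|z_1|\le2|z_1(0)|$ and $|z_1|>2|z_1(0)|$ separately, we get

$$\frac{T(\mathbf v)}{|K(\mathbf v)|}=\frac{T(\mathbf z)}{|\mathbf z|^{\ell}|K(\mathbf z)|}\le C\Lambda^{m+4}\frac{T_0}{|K_0|}+C|v_1|.$$

By (13), this is at most $\delta_*$ if still $|v_1|\le\delta_1$. The induction is complete.

Each step has $\Delta\tau\ge c\eta\theta^{2m-2}|K_0|$, while $\tau\le2\delta_0^{2-m}/\theta\le C/(\theta|K_0|)$. So the phase ends within the stated number of steps.

*Second phase.* Now $|v_1|>\delta_1$, and by (15) the other non-Gaussian coefficients are at most $\theta^4\le\varepsilon_1$. Let $\tilde{\mathbf v}=\mathbf v+\eta E[f(y)\mathbf s]$. Lemma 1 gives $\mathbf v^T\tilde{\mathbf v}=1$, so $|\tilde{\mathbf v}|\ge1$. For $\eta\lambda_+\le1$, Lemma 5 gives

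$$|v_j^+|\le(1-\eta\lambda_-)|v_j|\qquad(j\ne1).$$

The hypotheses of Lemma 5 therefore persist. The sign of $v_1$ is constant, because $v_1\tilde v_1=1-\sum_{j\ne1}v_j\tilde v_j>0$. □

**Proof of Theorem 1** (a) Reduce $\mathcal L$ to the laws present. There are finitely many sublists, so one $\eta_0$ serves them all. For almost every $\mathbf w_0$ we have $K_0\ne0$. Then $\sum d_j|v_j|^m=|K_0|$, so the largest of the numbers $d_j|v_j|^{m-2}$ is positive. For almost every $\mathbf w_0$ it is attained only once.

After relabelling, (12) holds for some $\theta\le\theta_0$ independent of $\varepsilon$. The left side of (13) tends to zero with $\varepsilon$, so Lemma 6 applies. Projecting $\mathbf x$ orthogonally to the limit leaves a whitened mixture of the remaining sources, and the argument repeats.

(b) Write $\mathbf v=\boldsymbol\xi/|\boldsymbol\xi|$ with $\boldsymbol\xi$ standard normal. Set $\theta^{m+5}=n^{-1/5}$ and $L=2\sqrt{\log n}$. With probability tending to one,

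$$n/2\le|\boldsymbol\xi|^2\le2n,\quad\max_j|\xi_j|\le L,\quad\sum_j|\xi_j|^{m+2}\le Cn,\quad\Big|\sum_j\beta_j\xi_j^m\Big|\ge n^{1/4}.$$

The last bound follows from the Berry–Esseen theorem, since that sum has variance of order $n$. As $\ell=2$, we get $T_0/|K_0|=O(n^{-1/4})$, and (13) holds for large $n$.

Since $m$ is even, $d_j=\mathrm{sgn}(K_0)\beta_j$. For each nonempty set $\{j:\pm\beta_j>0\}$, consider the independent variables $Y_j=|\beta_j||\xi_j|^{m-2}$ on that set. Any fixed one exceeds $\theta L^{m-2}$ with probability tending to one. This gives the first part of (12).

For the second part, condition on the maximizing index $j$ and on the other variables. Then $|\xi_j|$ is half-normal, conditioned to exceed some level $t$. Failure requires $|\xi_j|<t/(1-\theta)$. The half-normal hazard rate is $O(1+t)$, so for $t\le L$ this has probability $O(\theta L^2)\to0$.

Lemma 6 now applies, and $\theta^{-2m}K_0^{-2}\le Cn^{2/5}n^{m-1/2}\le Cn^m$. □

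## 4 Implementation with logistic densities

The mixtures of [1, 2] have the form $g(y)=\sum_{k=1}^p\alpha_kb_k\psi(u_k)$, with $u_k=b_k(y-a_k)$, $b_k>0$, and $\psi$ logistic. We allow any positive, twice continuously differentiable, log-concave density $\psi$ for which $\rho=-\psi'/\psi$ and $\rho'$ are bounded. Let $X_R$ be a standard normal variable conditioned on $[-R,R]$.

**THEOREM 2** *Fix such a $\psi$, a size $p$ and a noise level $\sigma\ge0$. For all large $R$, every stationary fit to $X=X_R+\sigma Z$ has $\kappa<1$. Hence, for $n\ge2$ sources of this law, $J$ has a direction of strictly negative curvature at every separating equilibrium. This holds whether all channels use such mixtures, or one does and the rest are linear.*

After rescaling, these sources are covered by Theorem 1.

**Proof** Constants here depend only on $\psi,p,\sigma$, and we take $R\ge1$. The assumptions give

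$$ce^{-C|t|}\le\psi(t)\le Ce^{-c|t|},\qquad t\rho(t)\ge c|t|-C.$$

The density $\pi$ of $X$ is at most $Ce^{-cx^2}$. Stationarity in the weights says that $q_k\pi/\alpha_k$ is a probability density; denote its expectation by $E_k$. Stationarity in $a_k$ and $b_k$ says

$$E_k\rho(u_k)=0,\qquad E_k[u_k\rho(u_k)]=1.$$

It follows that $b_kE_k[X\rho(u_k)]=1$, and so $E[X\varphi(X)]=1$.

We first bound the parameters. The equations give $E_k|u_k|\le C$. The density bound $C/\alpha_k$ gives $E_k|X-a_k|\ge c\alpha_k$. Hence $\alpha_kb_k\le C$. The heaviest component has $E_k|X|\le C$, so it satisfies $c\le b_k\le C$ and $|a_k|\le C$. Thus $g(x)\ge ce^{-B|x|}$ for a constant $B$.

Consequently $\pi/g\le Ce^{-c'|x|}$, with $c'$ smaller than the decay rate of $\psi$. The weight equation reads

$$1=\int\psi(t)\,(\pi/g)(a_k+t/b_k)\,dt .$$

If $b_k\ge1$, the right side is at most $Ce^{-c'|a_k|}$. So $|a_k|\le D$ for a constant $D$.

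Let $|x|\ge2D+1$. If $b_k$ exceeds a large constant, component $k$ contributes at most $Cb_k^2e^{-cb_k|x|/2+B|x|}\le C$ to $|\varphi(x)|$. The other components contribute at most $C$, since $\rho$ is bounded. On the interval $|x|\le 2D+1$, the argument of (7) gives $\int|\varphi|\le C$. Therefore, for $R\ge2D+1$,

$$\Gamma=E[\varphi(R+\sigma Z)-\varphi(-R+\sigma Z)]\le C.$$

Let $\pi_R$ be the density of $X_R$ at $R$. Integration by parts gives

$$1=E[X\varphi(X)]=(1+\sigma^2)E\varphi'(X)-\pi_R\Gamma,\qquad \mathrm{Var}\,X=1+\sigma^2-2R\pi_R .$$

Hence, for large $R$,

$$\kappa=(1+\pi_R\Gamma)\Big(1-\frac{2R\pi_R}{1+\sigma^2}\Big)<1 .$$

The index $\kappa$ is unchanged when output and model are rescaled together. At a separating equilibrium, rotate two sources into each other, at least one of them in a learned channel. The determinant is unchanged. Each learned channel involved contributes $\kappa-1<0$ to the second derivative of $J$, and a linear channel contributes zero. □

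## 5 An example with a wrong global optimum

Return to Gaussian mixtures. Let $H_p(Y)$ be the infimum of $-E\log g(Y)$ over mixtures of size $p$. For independent copies $X,X'$ put $S=(X+X')/\sqrt2$.

**THEOREM 3** *For every $p\ge2$ there is a symmetric finite Gaussian mixture $X$ with $H_p(S)<H_p(X)$. Hence, for two sources of this law and optimally fitted mixtures of size $p$, the $45^\circ$ rotation of the sources has strictly lower cost (1) than every separating matrix.*

These sources satisfy (H2). So consistency results of the kind in [12] cannot hold for the global maximizer of the likelihood without an assumption that excludes such sources.

**Proof** The two costs are $2H_p(S)$ and $2H_p(X)$, up to a common constant. We begin with $p=2$. For large $\lambda$ let

$$X=Z+2\sqrt\lambda\,N+dB+DL,\qquad d=e^{2\lambda},\quad D^2=e^{7\lambda}/2 .$$

The four variables are independent and symmetric. Here $B=\pm1$, while $N,L\in\{0,\pm1\}$ with $P(N\ne0)=\lambda^{-2}$ and $P(L\ne0)=e^{-\lambda}$.

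The outliers $DL$ will force one component to be wide. The other can then cover one cluster of mass one half, which both $X$ and $S$ possess. The jumps $N$ break the tie.

Call a quantity *negligible* if it is $O(e^{-c\lambda})$ for some $c>0$. Put

$$V=1+4/\lambda,\qquad H^*=\log2+\tfrac12\log(2\pi e)+\tfrac14\log V+\tfrac32\lambda .$$

*Upper bound for $S$.* Use $g=\frac12N(0,V)+\frac12N(0,e^{6\lambda})$. The event $\{B\ne B',\,L=L'=0\}$ has probability $\frac12$ up to a negligible error, and given it $S$ has mean 0 and variance $V$. Bound $g$ below by its narrow component on this event and by its wide component elsewhere. Since $ES^2=e^{6\lambda}/2+O(e^{4\lambda})$, the resulting cost is at most $H^*$ plus a negligible term.

Consider the part of that event where $N=N'=1$ and $Z+Z'\ge0$. It has probability at least $c\lambda^{-4}$, and on it $S^2\ge8\lambda$. Using the wide component there lowers the loss by at least

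$$4\lambda(V^{-1}-e^{-6\lambda})-3\lambda\ge\lambda/2 .$$

Thus $H_2(S)\le H^*-c\lambda^{-3}$ for large $\lambda$.

*Lower bound for $X$.* We show that $H_2(X)\ge H^*$ up to a negligible term. We may assume $H_2(X)\le H^*$. Take a best fit, and draw a label $U\in\{1,2\}$ with probabilities $q_k(X)$. By (2), $\alpha_k=P(U=k)$, and $\mu_k,\sigma_k^2$ are the mean and variance of $X$ given $U=k$. As before, $\sigma_k\ge c\alpha_k$. Averaging $-\log g=-\log g_{(k)}+\log q_k$ gives

$$H_2(X)=\tfrac12\log(2\pi e)+\sum_k\alpha_k\log\sigma_k+I(X;U),\tag{16}$$

where $I$ is mutual information.

One label, say 2, has conditional probability at least $\frac12$ on two of the three events $L=-1,0,1$. Its mean is at distance at least $D/2$ from one of the two corresponding values of $DL$. Hence $\alpha_2\sigma_2^2\ge ce^{-\lambda}D^2$, and $\sigma_2\ge ce^{3\lambda}$. By (16),

$$\alpha_1\log\sigma_1\le3\lambda(\alpha_1-\tfrac12)+O(1).\tag{17}$$

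The left side is bounded below, so $\alpha_1\ge\frac12-O(1/\lambda)$. Since $\alpha_1-\frac12\le\alpha_1/2$, also $\sigma_1=O(e^{3\lambda/2})$.

By Chebyshev's inequality, $P(U=1,|X-\mu_1|>d/2)$ is negligible. So is $P(|X-dB|>d/4)$. The interval $|x-\mu_1|\le d/2$ meets at most one of the intervals $|x\mp d|\le d/4$. By symmetry assume it misses the one at $-d$, and put $F=\{B=1,L=0\}$. Then $P(U=1,F^c)$ is negligible.

Thus $\alpha_1$ exceeds $\frac12$ at most negligibly, and (17) gives $\sigma_1=O(1)$. Moreover $P(U=2,F)=O(1/\lambda)$. The law of $X-d$ given $U=1$ therefore tends to $N(0,1)$, with bounded variance. It follows that $\mu_1-d\to0$ and $\liminf\sigma_1\ge1$.

On $F\cap\{|Z|\le\sqrt\lambda/10\}$ we now have $(X-\mu_1)^2/(2\sigma_1^2)\le2.3\lambda$. There $q_2\le g_{(2)}/g_{(1)}=O(e^{-0.7\lambda})$. So $P(U=2,F)$ is negligible too.

Up to negligible errors, therefore, $\alpha_1=\alpha_2=\frac12$ and $I(X;U)\ge I(1_F;U)=\log2$. Also

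$$\alpha_1\sigma_1^2\ge E[1_F(X-\mu_1)^2]-E[1_{F\cap\{U=2\}}(X-\mu_1)^2].$$

The first term is at least $P(F)V$. The second is negligible by Cauchy–Schwarz, because $Z+2\sqrt\lambda N$ has bounded fourth moment. Finally, $\sum\alpha_k\mu_k=0$ gives $\mu_2=O(d)$, so

$$\alpha_2\sigma_2^2=EX^2-\alpha_1\sigma_1^2-\sum_k\alpha_k\mu_k^2=e^{6\lambda}/2+O(e^{4\lambda}).$$

Substitution in (16) gives the lower bound. Fixing a large $\lambda$ settles $p=2$.

*From $p$ to $p+1$.* Let $X$ be a symmetric mixture of unit-variance Gaussians with $H_p(S)<H_p(X)$. Put $X_\varepsilon=X+L_\varepsilon/\varepsilon$, where $L_\varepsilon\in\{0,\pm1\}$ is independent and symmetric with $P(L_\varepsilon\ne0)=\varepsilon$. Define $S_\varepsilon$ accordingly. Adding a component $\varepsilon N(0,\varepsilon^{-2})$ to a best fit handles the new outliers at cost $O(\varepsilon\log(1/\varepsilon))$. So

$$\limsup_{\varepsilon\to0}H_{p+1}(S_\varepsilon)\le H_p(S),$$

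and likewise $H_{p+1}(X_\varepsilon)$ is bounded above.

Let $g_\varepsilon$ be best fits of size $p+1$ to $X_\varepsilon$. Their cost given each value of $L_\varepsilon$ is at least the entropy of $X$, which is positive. If all components survived along a subsequence, the outliers would cost at least $c/\varepsilon$, which is impossible. So at most $p$ survive. Lemma 2(b), applied with $y_i=X$, gives

$$\liminf_{\varepsilon\to0}H_{p+1}(X_\varepsilon)\ge H_p(X).$$

For small $\varepsilon$, $X_\varepsilon$ is the required example for $p+1$. □

## 6 Conclusion

The loose matching proposed in [1] is achieved by two Gaussian densities. They detect every departure from normality, and the equations that fit them imply the stability inequality. Under the assumptions of Theorem 1, these two facts carry the descent from an uninformed start to exact separation. No fixed number of logistic densities ensures even local stability, and no fixed number of Gaussian densities ensures a correct global optimum.

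Theorem 1 uses exact expectations, refits the mixture at each step, and extracts one source at a time. Its thresholds for the step size and the initial weight depend on the source laws. Finite samples, and the simultaneous natural gradient update of all channels, are not covered.
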